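# Nearly Equal Gini Correlations and the Quadratic Approximation of Gini Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each pair of random variables has two Gini correlations. When the two agree for all portfolios of a market, the squared Gini mean difference is a quadratic form in the weights, as the variance is. In this paper, we determine what remains of this property when they agree only approximately. Let $1<p<2$, and suppose that they never differ by more than $\delta_p=2\max_{0\le t\le1}(t^{p-1}-t)/(1+t^p)$. We prove that the Gini mean difference is then a norm of Rademacher type $p$, with a constant depending only on $p$. Consequently, for $d$ assets it is within a factor $O(d^{1/p-1/2})$ of the square root of a quadratic form. Independent $p$-stable assets attain this order. Only finite first moments are required, and the dependence is arbitrary. The proof also shows that every subspace of $L_1$ whose Fitzpatrick–Reznick skewness is at most that of $L_p$ has type $p$. The results are applied to tail probabilities and to sparse index tracking.

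**Keywords:** Gini correlation; Gini mean difference; Skewness of a norm; Rademacher type; Stable distribution

## 1 Introduction

The Gini mean difference is a standard substitute for the standard deviation when returns are heavy tailed. It underlies mean-Gini portfolio selection, in which the Gini correlation of Schechtman and Yitzhaki ([13]) takes the place of Pearson's correlation; see [16]. For random variables $X$ and $Y$ with finite means and continuous distribution functions $F$ and $G$, it has two versions,

$$\gamma(X,Y)=\frac{\operatorname{cov}(X,G(Y))}{\operatorname{cov}(X,F(X))}\quad\text{and}\quad\gamma(Y,X)=\frac{\operatorname{cov}(Y,F(X))}{\operatorname{cov}(Y,G(Y))}.\tag{1}$$

If the two versions agree between each asset and a portfolio, the squared Gini mean difference of the portfolio decomposes in the same way as its variance ([14], [16]). This was one motivation for the jackknife empirical likelihood test of $\gamma(X,Y)=\gamma(Y,X)$ proposed by Sang, Dang and Zhao ([12]). In their data example equality is rejected, but the four estimated differences are small, between 0.01 and 0.12 in absolute value. This raises a question that a test of exact equality does not address. If the two Gini correlations are always close, how close is the Gini risk to a quadratic risk?

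Throughout, $\mathbf X=(X_1,\dots,X_d)^T$, $d\ge2$, is a vector of returns with finite means such that $a^T\mathbf X$ has a continuous distribution for each $a\ne0$. Let $\mathbf X'$ be an independent copy and put $\mathbf W=\mathbf X-\mathbf X'$. The Gini risk of a portfolio $a\in\mathbb R^d$ is the norm $\|a\|=\mathbb E|a^T\mathbf W|$. We define the *Gini asymmetry* of the market as

$$\delta(\mathbf X)=\sup_{a,b\ne0}|\Delta(a,b)|,\qquad \Delta(a,b)=\gamma(a^T\mathbf X,b^T\mathbf X)-\gamma(b^T\mathbf X,a^T\mathbf X).\tag{2}$$

Let $D(\mathbf X)$ be the least $D$ for which some positive definite matrix $\Sigma$ satisfies

$$\sqrt{a^T\Sigma a}\le\|a\|\le D\sqrt{a^T\Sigma a}\quad\text{for all }a.\tag{3}$$

Under any constraints, a minimizer of $a^T\Sigma a$ then has Gini risk within a factor $D$ of the optimum. The matrix $\Sigma$ need not be the covariance matrix, which may not exist. Our problem is to find the largest $D(\mathbf X)$ compatible with a given bound on $\delta(\mathbf X)$.

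The closest earlier work is in the geometry of normed spaces. John's theorem ([4]) gives $D(\mathbf X)\le\sqrt d$ with no assumption on $\delta(\mathbf X)$. We observe below that $\delta(\mathbf X)$ is the *skewness* of the Gini norm in the sense of Fitzpatrick and Reznick ([3]). They proved that skewness zero characterizes inner product spaces, that skewness below 2 characterizes uniformly non-square spaces, and that $L_p$, $1<p<2$, has skewness

$$\delta_p=2\max_{0\le t\le1}\frac{t^{p-1}-t}{1+t^p}.\tag{4}$$

Mitani, Saito and Takahashi ([9]) compared skewness with other two-dimensional constants. Passer ([10]) bounded the distance to Euclidean space when the parallelogram law nearly holds, with an error term quadratic in the dimension. These results do not identify the growth in $d$. The theorems of Krivine ([5]) and of Maurey and Pisier ([8]) can be combined with (4) to show that skewness at most $\delta_p$ implies type $q$ for every $q<p$. However, that argument cannot reach $q=p$, and it yields only $D(\mathbf X)\le d^{1/p-1/2+o(1)}$.

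We prove the endpoint inequality by a direct argument and obtain the exact order $d^{1/p-1/2}$. To our knowledge, the question has not been considered for Gini correlations, and the endpoint inequality is also new as a statement about subspaces of $L_1$.

Section 2 states the type inequality and shows that it is sharp. Section 3 treats the quadratic approximation, and Section 4 gives two applications. Section 5 lists some remaining questions. The proofs are collected in the Appendix.

## 2 Gini asymmetry and diversification

Put $J(b)=\mathbb E[\mathbf W\operatorname{sgn}(b^T\mathbf W)]$, so that $J(0)=0$. Since $P(b^T\mathbf W=0)=0$ for $b\ne0$, the Gini norm is continuously differentiable away from the origin, with gradient $J$. The representation of (1) by two independent copies ([13], [12]) reads $\gamma(a^T\mathbf X,b^T\mathbf X)=a^TJ(b)/\|a\|$. Hence

$$\Delta(a,b)=\frac{a^TJ(b)}{\|a\|}-\frac{b^TJ(a)}{\|b\|}.\tag{5}$$

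For unit vectors this equals $\lim_{t\downarrow0}(\|b+ta\|-\|a+tb\|)/t$, whose supremum is the skewness defined in [3].

### 2.1 The type inequality

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent symmetric signs. Our main result is the following.

**Theorem 2.1.** *For each $1<p<2$ there is a constant $C_p$, depending only on $p$, with the following property. If $\delta(\mathbf X)\le\delta_p$, then for every $n$ and all $a_1,\dots,a_n\in\mathbb R^d$,*

$$\mathbb E\Big\|\sum_{i=1}^n\varepsilon_ia_i\Big\|\le C_p\Big(\sum_{i=1}^n\|a_i\|^p\Big)^{1/p}.\tag{6}$$

A norm satisfying (6) is said to have Rademacher type $p$. Thus a condition on pairs of portfolios forces a rate of diversification for any number of them.

**Remark 2.1.** The proof applies to every finite-dimensional subspace of a real $L_1$ space with skewness at most $\delta_p$. Without smoothness, $J$ is a subgradient and the differential inequality in Lemma 6.1 holds almost everywhere, which is all that is used. Since $C_p$ does not depend on the dimension, every subspace of $L_1$ with skewness at most that of $L_p$ has type $p$.

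**Remark 2.2.** Replacing $\gamma$ in (2) by its usual $U$-statistic estimator gives a strongly consistent estimator of $\delta(\mathbf X)$. Indeed, the sample Gini norms converge almost surely at rational points, and hence locally uniformly by convexity. The sample versions of $J$ are their subgradients. These converge to $J$ uniformly on the unit sphere, because the limiting norm is differentiable there.

### 2.2 Stable markets

Let $X_1,\dots,X_d$ be i.i.d. symmetric $p$-stable variables, scaled so that $\|a\|=(\sum_j|a_j|^p)^{1/p}$. For unit vectors $a$ and $b$, formulas (4) and (5) give

$$|\Delta(a,b)|\le\sum_j\Big||a_j||b_j|^{p-1}-|b_j||a_j|^{p-1}\Big|\le\frac{\delta_p}2\sum_j(|a_j|^p+|b_j|^p)=\delta_p.$$

Equality holds for $a\propto(1,-t,0,\dots,0)^T$ and $b\propto(t,1,0,\dots,0)^T$, where $t$ is a maximizer in (4). So $\delta(\mathbf X)=\delta_p$ for every $d\ge2$, in agreement with [3].

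Applying (6) to the coordinate vectors shows that the exponent $p$ cannot be increased. The same choice in a $q$-stable market, with $q$ slightly below $p$, shows that the threshold $\delta_p$ cannot be increased either.

## 3 Quadratic approximation of the Gini risk

The substitution $t=e^{-h}$ turns (4) into

$$\delta_p=2\max_{h>0}\frac{\sinh((1-p/2)h)}{\cosh(ph/2)}.\tag{7}$$

Thus $\delta_p$ decreases continuously and strictly from 2 to 0 as $p$ increases from 1 to 2. Every tolerance in $(0,2)$ is therefore $\delta_p$ for exactly one $p$.

### 3.1 The exact order

**Theorem 3.1.** *For each $1<p<2$ there is a constant $C_p'$ such that, for every $d\ge2$,*

$$d^{1/p-1/2}\le\sup\{D(\mathbf X):\delta(\mathbf X)\le\delta_p\}\le C_p'\,d^{1/p-1/2},$$

*where the supremum is over all markets with $d$ assets.*

We do not give a numerical value for $C_p'$. For very small asymmetry, standard arguments provide the following explicit complement.

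**Proposition 3.1.** *With $k=\lceil\log_2(d(d+1)/2)\rceil$, we have $D(\mathbf X)\le\exp\{\pi k\,\delta(\mathbf X)/4\}$.*

**Remark 3.1.** Along a sequence of markets of growing size, the Gini risk is therefore asymptotically quadratic if $\delta(\mathbf X)\log d\to0$. This rate is the right one. By (7), $\delta_p$ is of order $2-p$ near $p=2$, so stable markets with $\delta(\mathbf X)$ of order $1/\log d$ have $D(\mathbf X)$ bounded away from 1.

### 3.2 Numerical values

Table 1 lists some values of (7). The entries $1/\sqrt2$ and 1 are exact.

**Table 1.** Tolerance for the Gini asymmetry and the resulting growth exponent.

| $p$ | 1.9 | 1.8 | 1.7 | 3/2 | 4/3 | 6/5 |
|---|---|---|---|---|---|---|
| $\delta_p$ | 0.070 | 0.148 | 0.236 | 0.454 | $1/\sqrt2$ | 1 |
| $1/p-1/2$ | 0.026 | 0.056 | 0.088 | 1/6 | 1/4 | 1/3 |

For example, if the two Gini correlations never differ by more than 0.45, the best quadratic risk loses at most a factor $O(d^{1/6})$. For a small tolerance $\delta$, the exponent is approximately $0.377\,\delta$.

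## 4 Application

The first application shows that nearly equal Gini correlations restrict the tails of independent returns.

**Corollary 4.1.** *Let $X_1,\dots,X_d$ be i.i.d., put $\mu=\mathbb E|X_1-X_1'|$, and assume $\delta(\mathbf X)\le\delta_p$. Then*

$$P(|X_1-X_1'|>r\mu)\le2(2C_p)^p\,r^{-p},\qquad0<r\le d^{1/p}.$$

Hence, if $\limsup_{r\to\infty}r^pP(|X_1|>r)=\infty$, however slow the growth, then for all large $d$ there are two portfolios whose Gini correlations differ by more than $\delta_p$. This conclusion uses the endpoint in Theorem 2.1.

The second application concerns tracking an index with few assets. Let $e_1,\dots,e_d$ be the coordinate vectors.

**Corollary 4.2.** *Assume $\delta(\mathbf X)\le\delta_p$, and let $w$ have nonnegative weights summing to one. For each $k\ge1$ there is another such portfolio $\hat w$, holding at most $k$ assets, with*

$$\|\hat w-w\|\le2C_p\,k^{1/p-1}\Big(\sum_{j}w_j\|e_j\|^p\Big)^{1/p}.$$

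The rate does not depend on $d$, and it is sharp. In the stable market of Section 2.2 with $d=2k$ and equal weights, every $k$-asset portfolio has tracking error at least $k^{1/p-1}/2$.

## 5 Conclusion

We have given a quantitative meaning to the difference between the two Gini correlations. A bound on this difference over all pairs of portfolios determines the worst-case rates of diversification and of quadratic approximation. In both cases independent stable assets are extremal up to constants. Three questions remain open.

- Find the best constants in Theorems 2.1 and 3.1.
- Decide whether (6) holds for all norms of skewness at most $\delta_p$. The embedding into $L_1$ enters our proof only through Lemma 6.4.
- Construct upper confidence bounds for $\delta(\mathbf X)$, especially when $d$ grows with the sample size.

## 6 Appendix

Below, $C$ and $c$ are positive constants that depend only on $p$ and may change from line to line. The variables $Z,Z_1,Z_2,\dots$ are independent standard normal.

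### Proof of Theorem 2.1

We replace the random signs by Poisson sums of jumps of size $e^{-y}$, with a Gaussian profile in $y$. Rotating two independent copies of such a sum moves the profile to the right and widens it, with almost no increase in risk (Lemma 6.3). Concavity lets us narrow the profile again (Lemma 6.4). Alternating these steps carries a bound from a negligible sum to one that dominates the original sum.

**Lemma 6.1.** *For $a,b\in\mathbb R^d$, let $N(\theta)=\|a\cos\theta+b\sin\theta\|^2+\|b\cos\theta-a\sin\theta\|^2$. Then $N(\theta')\le e^{\delta(\mathbf X)|\theta'-\theta|}N(\theta)$.*

**Proof.** Call the two vectors $U$ and $V$, so that $U'=V$ and $V'=-U$. Then $N'=2\|U\|V^TJ(U)-2\|V\|U^TJ(V)$. This is zero if $U$ or $V$ is zero, and otherwise equals $2\|U\|\|V\|\Delta(V,U)$ by (5). Hence $|N'|\le\delta(\mathbf X)N$. $\square$

Fix a maximizer $t_*\in(0,1)$ in (4) and put $\beta_*=t_*^p/(1+t_*^p)$. For $0<\beta<1/2$, let $Y_\beta$ equal $-p^{-1}\log\beta$ with probability $\beta$, and $-p^{-1}\log(1-\beta)$ otherwise. Denote its mean by $m(\beta)$ and its variance by $s(\beta)$, and define

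$$K_\beta f(y)=\mathbb Ef(y-Y_\beta).$$

We write $K=K_{\beta_*}$, $m'=m'(\beta_*)$, $s'=s'(\beta_*)$ and $B=-p^{-1}\log\beta_*$. Note that $0<Y_{\beta_*}\le B$.

**Lemma 6.2.** *We have $m'>0$ and $s'>0$.*

**Proof.** Put $u=\frac12\log((1-\beta)/\beta)$, which is positive and has negative derivative in $\beta$. Direct calculation gives $m'(\beta)=2u/p>0$ and $s(\beta)=u^2/(p\cosh u)^2$. It remains to check that $u/\cosh u$ has negative derivative in $u$ at $\beta_*$, that is, $u\tanh u>1$. Write $t_*=e^{-h}$, so that $u=ph/2$, and put $r=(1-p/2)h$. The first-order condition in (7) is $u\tanh u=r\coth r$, and $r\coth r>1$. $\square$

Put $\kappa=m'/s'>0$, and assume from now on that $\delta(\mathbf X)\le\delta_p$. Let $M$ be the best constant in (6) for this particular market. By (3), $1\le M\le D(\mathbf X)<\infty$. We must bound $M$ in terms of $p$ alone. Fix nonzero vectors $a_1,\dots,a_n$ with $\sum_i\|a_i\|^p=1$, and set $\ell_i=\log\|a_i\|\le0$.

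Let $f=(f_1,\dots,f_n)$ consist of nonnegative functions with $f_i=0$ on $(-\infty,\ell_i]$ and $\int e^{py}f_i(y)\,dy<\infty$. Let $\Pi$ be a Poisson process of points $\omega=(i,y,\varepsilon)$ whose intensity $\nu$ is $\frac12e^{py}f_i(y)\,dy$ for each $i$ and each $\varepsilon=\pm1$. For a weight function $g\ge0$, define

$$z(\omega)=\varepsilon e^{-y}a_i,\qquad S_f=\sum_{\omega\in\Pi}z(\omega),\qquad S_f^g=\sum_{\omega\in\Pi}g(y)z(\omega).$$

All jumps satisfy $\|z(\omega)\|\le1$. We use three standard facts ([7], Theorem 4.1, Theorem 18.7 and Chapter 19).

- **Mecke's formula.** For integrable $H$, $\mathbb E\sum_{\omega\in\Pi}H(\omega,S_f)=\int\mathbb EH(\omega,S_f+z(\omega))\,\nu(d\omega)$.
- **The Poincaré inequality.** $\operatorname{Var}\|S_f^g\|\le\int g^2\|z\|^2\,d\nu$.
- **The perturbation formula.** If $\nu$ depends on a parameter and has derivative $\dot\nu$ in total variation, then $\mathbb E\|S_f\|^2$ has derivative $\int(\mathbb E\|S_f+z\|^2-\mathbb E\|S_f\|^2)\,d\dot\nu$.

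Conditioning on everything except the signs, and using the definition of $M$ and Jensen's inequality, we obtain the first of the following bounds. The second is the Poincaré inequality.

$$\mathbb E\|S_f^g\|\le M\Big(\sum_i\|a_i\|^p\!\int g^pf_i\,dy\Big)^{1/p},\qquad\operatorname{Var}\|S_f^g\|\le\sum_i\|a_i\|^p\!\int_{\ell_i}^\infty e^{-(2-p)(y-\ell_i)}g^2f_i\,dy.\tag{8}$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For $x\in\mathbb R$ and $v\ge1$, let $\phi=\phi_{x,v}$ be the $N(x,v)$ density, and put

$$h_i(y)=\chi(y-\ell_i)\phi_{x,v}(y),\qquad f_i=Kh_i,$$

$$\Phi(x,v)=\mathbb E\|S_f\|,\qquad\Gamma(x,v)=(1+\mathbb E\|S_f\|^2)^{1/2}.$$

Since $\int f_i\le1$ and $f_i\le v^{-1/2}$, taking $g=1$ in (8) gives

$$\Phi\le M,\qquad\sqrt{1+\Phi^2}\le\Gamma\le\sqrt{1+\Phi^2}+Cv^{-1/2}.\tag{9}$$

**Lemma 6.3.** *For $x\in\mathbb R$ and $v\ge1$,*

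$$\kappa\,\partial_x\Gamma+\partial_v\Gamma\le CMv^{-3/2}+C\sum_i\|a_i\|^p\,v^{-1/2}e^{-|x-\ell_i|/\sqrt v}.$$

**Proof.** Let $Q(\beta,x,v)=\mathbb E\|S_{K_\beta h}\|^2$. The densities $e^{py}K_\beta h_i(y)$ are smooth in $(\beta,x,v)$, and they and their derivatives have Gaussian tails, locally uniformly in the parameters. So the perturbation formula applies and $Q$ is continuously differentiable.

*Step 1: rotation.* Let $S_h'$ be an independent copy of $S_h$. Multiplying the jumps by $\beta^{1/p}$ shifts $y$ by $-p^{-1}\log\beta$, and so replaces $h_i(y)$ by $\beta h_i(y+p^{-1}\log\beta)$. The same holds with $1-\beta$ in place of $\beta$. Hence, for $0<\theta<\pi/4$,

$$S_h\cos\theta+S_h'\sin\theta\overset d=\rho(\theta)\,S_{K_{\beta(\theta)}h},$$

where $\rho(\theta)=(\cos^p\theta+\sin^p\theta)^{1/p}$ and $\beta(\theta)=\sin^p\theta/\rho(\theta)^p$. By symmetry, $S_h'\cos\theta-S_h\sin\theta$ has the same distribution. Taking expectations in Lemma 6.1 therefore gives $\frac{d}{d\theta}(\rho^2Q)\le\delta_p\rho^2Q$. At $\theta=\arctan t_*$ we have $\beta(\theta)=\beta_*$, $\beta'(\theta)>0$ and

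$$\frac{2\rho'}{\rho}=2\,\frac{t_*^{p-1}-t_*}{1+t_*^p}=\delta_p.$$

It follows that $\partial_\beta Q\le0$ at $\beta_*$.

Write $S=S_f$, let $\varepsilon$ be an independent symmetric sign, and define

$$\psi_i(y)=\mathbb E\|S+\varepsilon e^{-y}a_i\|^2-\mathbb E\|S\|^2,\qquad R_i=(\partial_\beta-m'\partial_x-s'\partial_v)K_\beta h_i\big|_{\beta=\beta_*}.$$

By convexity $\psi_i\ge0$, and $R_i$ vanishes on $(-\infty,\ell_i]$. Since $\Gamma^2=1+Q$ at $\beta_*$, the perturbation formula yields

$$2\Gamma\,(m'\partial_x\Gamma+s'\partial_v\Gamma)\le\sum_i\int_{\ell_i}^\infty\psi_i|R_i|e^{py}\,dy.\tag{10}$$

To estimate the right side, put $\zeta(y)=|y-x|/\sqrt v$ and $L=B+2$. For $|u|\le B+1$ and $0\le j\le3$, the formula for the normal density gives

$$|\phi^{(j)}(y-u)|\le Cv^{-j/2}e^{L\zeta(y)}\phi(y),\qquad\phi(y-u)\ge c\,e^{-L\zeta(y)}\phi(y).\tag{11}$$

*Step 2: the range $y>\ell_i+B+1$.* Here the cutoff $\chi$ has no effect. As $\partial_x\phi=-\phi'$ and $\partial_v\phi=\phi''/2$, we have $f_i=K\phi$ and $R_i=\mathcal L\phi$, where

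$$\mathcal Lq=\partial_\beta K_\beta q\big|_{\beta=\beta_*}+m'Kq'-\tfrac12s'Kq''.$$

If $q$ is a polynomial of degree at most two, then $K_\beta q(y)=q(y-m(\beta))+\frac12s(\beta)q''$, and so $\mathcal Lq=0$. In general, $\mathcal Lq(y)$ is a fixed linear combination of the values of $q,q',q''$ at two points of $[y-B,y]$. Taylor's theorem and (11) therefore give

$$|R_i(y)|\le C\sup_{0\le u\le B}|\phi'''(y-u)|\le Cv^{-3/2}g(y)f_i(y),\qquad g=e^{2L\zeta}.$$

By (11), $\int g^pf_i\le\int g^2f_i\le C\int e^{5L\zeta}\phi\le C$. Thus (8) gives $\mathbb E\|S_f^g\|^2\le CM^2$. By convexity,

$$\|S+z\|^2-\|S\|^2\le2\|S+z\|\,z^TJ(S+z).$$

Mecke's formula, the bound $|a^TJ(b)|\le\|a\|$ and the Cauchy–Schwarz inequality now imply

$$\sum_i\int\psi_i\,g f_i\,e^{py}\,dy\le2\,\mathbb E\big[\|S\|\,J(S)^TS_f^g\big]\le CM\Gamma.$$

So this range contributes at most $CM\Gamma v^{-3/2}$ to (10).

*Step 3: the range $\ell_i\le y\le\ell_i+B+1$.* Here $e^{py}\le C\|a_i\|^p$. Also $\psi_i(y)\le2\mathbb E\|S\|+1\le3\Gamma$, because the jumps have norm at most one. Since $\chi$ and $\chi'$ are bounded, applying (11) at the point $\ell_i$ gives

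$$|R_i(y)|\le C\max_{j\le2}\sup_{|u|\le B+1}|\phi^{(j)}(\ell_i-u)|\le Ce^{L\zeta(\ell_i)}\phi(\ell_i)\le Cv^{-1/2}e^{-\zeta(\ell_i)}.$$

This range contributes at most $C\Gamma\sum_i\|a_i\|^pv^{-1/2}e^{-\zeta(\ell_i)}$. Dividing (10) by $2s'\Gamma$ completes the proof. $\square$

The next lemma uses a Fourier representation that is classical in the study of subspaces of $L_1$; see [1].

**Lemma 6.4.** *For $w\ge v\ge1$, we have $\Phi(x,w)\ge\mathbb E\,\Phi(x+\sqrt{w-v}\,Z,\,v)$.*

**Proof.** The identity $|r|=\frac2\pi\int_0^\infty(1-\cos ur)u^{-2}du$ and the characteristic function of a Poisson sum give

$$\mathbb E\|S_f\|=\frac2\pi\,\mathbb E\int_0^\infty\Big[1-\exp\Big\{-\sum_i\int\big(1-\cos(ue^{-y}a_i^T\mathbf W)\big)e^{py}f_i(y)\,dy\Big\}\Big]\frac{du}{u^2}.$$

The exponent is linear in $f$, and $f$ is linear in $\phi$. Since $\phi_{x,w}=\mathbb E\,\phi_{x+\sqrt{w-v}Z,\,v}$, the claim follows from Jensen's inequality for the concave function $1-e^{-r}$. $\square$

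**Proof of Theorem 2.1.** Let $v_0$ be large enough that $x_0:=(2p)^{-1}\log v_0\ge B+1$. The constants below do not depend on $v_0$. For $k\ge0$, put

$$v_k=2^kv_0,\qquad I_k=[x_0-3\kappa v_k,\ x_0-\kappa v_k],\qquad A_k=\min_{x\in I_k}\Gamma(x,v_k).$$

For $k\ge1$, the right endpoint $x_k=x_0-\kappa v_k$ of $I_k$ is the midpoint of $I_{k-1}$.

First, (3) and the bound $\|z\|\le1$ give, for any $(x,v)$,

$$\mathbb E\|S_f\|^2\le D(\mathbf X)^2\int\|z\|^p\,d\nu\le D(\mathbf X)^2\,P\big(x+\sqrt v\,Z>\min_i\ell_i\big).$$

At $(x_k,v_k)$ this tends to zero. Hence $A_k\to1$.

Next we compare $A_{k-1}$ with $A_k$. Start at a point $x\in I_k$ attaining $A_k$, and follow the line $(x+\kappa\tau,v_k+\tau)$, $\tau\ge0$, until its first coordinate is $x_k$. Its second coordinate is then some $w\in[v_k,3v_k]$. Integrating Lemma 6.3 along this line gives

$$\Gamma(x_k,w)\le A_k+CMv_k^{-1/2}+C\sum_i\|a_i\|^p\,b_{ik},\qquad b_{ik}=\int_{I_k}v_k^{-1/2}e^{-|y-\ell_i|/(2\sqrt{v_k})}\,dy.$$

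By Chebyshev's inequality, $x_k+\sqrt{w-v_{k-1}}\,Z$ lies outside $I_{k-1}$ with probability at most $C/v_k$. Lemma 6.4 and $0\le\Phi\le M$ then show that

$$\min_{x\in I_{k-1}}\Phi(x,v_{k-1})\le\Phi(x_k,w)+CM/v_k.$$

The function $\sqrt{1+r^2}$ is increasing and 1-Lipschitz for $r\ge0$. Using (9) and $M\ge1$, we obtain

$$A_{k-1}\le A_k+CMv_k^{-1/2}+C\sum_i\|a_i\|^p\,b_{ik}.\tag{12}$$

We always have $b_{ik}\le4$. For fixed $i$, at most four values of $k$ satisfy $\kappa v_k/2\le x_0-\ell_i\le4\kappa v_k$. For every other $k$, the distance from $\ell_i$ to $I_k$ is at least $\kappa v_k/2$, and so $b_{ik}\le2e^{-\kappa\sqrt{v_k}/4}$. Thus $\sum_kb_{ik}\le C$. Summing (12) over $k\ge1$ gives

$$A_0\le C+CMv_0^{-1/2}.$$

Now integrate Lemma 6.3 once more, from a point attaining $A_0$ until the first coordinate is $x_0$. This takes a time between $v_0$ and $3v_0$, and adds at most $C+CMv_0^{-1/2}$. Therefore

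$$\Phi(x_0,w)\le\Gamma(x_0,w)\le C+CMv_0^{-1/2}\quad\text{for some }w\in[2v_0,4v_0].\tag{13}$$

It remains to bound $\Phi(x_0,w)$ from below. Grouping the jumps by their index, write $S_f=\sum_i\eta_ia_i$, where the scalars $\eta_i$ are independent and symmetric. For $y\in[x_0,x_0+1]$ the cutoff has no effect, since $x_0\ge B+1$ and $\ell_i\le0$. On this interval $f_i(y)\ge cv_0^{-1/2}$ and $e^{py}\ge v_0^{1/2}$. So, with probability at least $c$, the sum $\eta_i$ contains a jump of size at least $e^{-x_0-1}$. Averaging over the signs of its other jumps gives $\mathbb E|\eta_i|\ge ce^{-x_0}=cv_0^{-1/(2p)}$.

The function $\lambda\mapsto\mathbb E\|\sum_i\varepsilon_i\lambda_ia_i\|$ is convex and even in each coordinate, and hence nondecreasing in each $|\lambda_i|$. By Jensen's inequality,

$$\Phi(x_0,w)\ge\mathbb E\Big\|\sum_i\varepsilon_i\,\mathbb E|\eta_i|\,a_i\Big\|\ge c\,v_0^{-1/(2p)}\,\mathbb E\Big\|\sum_i\varepsilon_ia_i\Big\|.$$

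Combining this with (13), and taking the supremum over $n$ and $a_1,\dots,a_n$, we get

$$M\le Cv_0^{1/(2p)}+CMv_0^{-(1-1/p)/2}.$$

Since $p>1$, we can choose $v_0$, depending only on $p$, so that the last term is at most $M/2$. As $M$ is finite, it is bounded by a constant depending only on $p$. $\square$

### Proof of Theorem 3.1

Let $\sigma_k$ and $T_k$ be the least constants such that, for all $a_1,\dots,a_k$,

$$\sigma_k^{-2}\sum_{i=1}^k\|a_i\|^2\le\mathbb E\Big\|\sum_{i=1}^kZ_ia_i\Big\|^2\le T_k^2\sum_{i=1}^k\|a_i\|^2,$$

and let $\sigma_\infty$ and $T_\infty$ be their suprema over $k$. Kwapień's theorem ([6]) states that $D(\mathbf X)\le T_\infty\sigma_\infty$. Tomczak-Jaegermann's theorem ([15]) states that, for a $d$-dimensional normed space, $T_\infty$ is at most an absolute constant times $T_d$.

For the Gini norm, Jensen's inequality gives

$$\mathbb E\Big\|\sum_iZ_ia_i\Big\|=\sqrt{2/\pi}\;\mathbb E\Big(\sum_i(a_i^T\mathbf W)^2\Big)^{1/2}\ge\sqrt{2/\pi}\,\Big(\sum_i\|a_i\|^2\Big)^{1/2},$$

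so $\sigma_\infty\le\sqrt{\pi/2}$. Applying (6) conditionally on the $|Z_i|$, and then the inequalities of Hölder and Jensen, we have

$$\mathbb E\Big\|\sum_{i=1}^dZ_ia_i\Big\|\le C_p\,d^{1/p-1/2}\Big(\sum_{i=1}^d\|a_i\|^2\Big)^{1/2}.$$

The variance of the norm on the left is at most $\sum_i\|a_i\|^2$ by the Efron–Stein inequality. Hence $T_d\le C_pd^{1/p-1/2}+1$, which proves the upper bound.

For the lower bound, take the stable market of Section 2.2. If (3) holds, then

$$d^{2/p}=\mathbb E\Big\|\sum_{j}\varepsilon_je_j\Big\|^2\le D^2\sum_je_j^T\Sigma e_j\le D^2d.\qquad\square$$

### Proof of Proposition 3.1

Write $\delta=\delta(\mathbf X)$. By Lemma 6.1 with angles 0 and $\pi/4$, the quantity $\frac12(\|a+b\|^2+\|a-b\|^2)$ is within a factor $e^{\pi\delta/4}$ of $\|a\|^2+\|b\|^2$. Splitting a Gaussian sum into two independent halves $k$ times shows that $T_{2^k}$ and $\sigma_{2^k}$ are at most $e^{\pi k\delta/8}$.

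We reduce the number of summands as in [2]. Given nonzero $a_1,\dots,a_n$, the law of $\sum_i\sqrt{\lambda_i}Z_ia_i$ is the same for all $\lambda$ in the compact polytope

$$\Big\{\lambda\ge0:\sum_i\lambda_ia_ia_i^T=\sum_ia_ia_i^T\Big\}.$$

The function $\sum_i\lambda_i\|a_i\|^2$ attains its maximum and its minimum at vertices, and each vertex has at most $d(d+1)/2\le2^k$ nonzero coordinates. Thus $T_\infty=T_{2^k}$ and $\sigma_\infty=\sigma_{2^k}$. Kwapień's theorem completes the proof. $\square$

### Proof of Corollary 4.1

The claim is trivial for $r<2C_p$. Otherwise let $n=\lfloor(r/(2C_p))^p\rfloor$, so that $1\le n\le d$. The coordinates $W_j$ are independent and symmetric, so (6) gives

$$\mathbb E\max_{j\le n}|W_j|\le\mathbb E\Big|\sum_{j\le n}\varepsilon_jW_j\Big|\le C_pn^{1/p}\mu\le r\mu/2.$$

With $q=P(|W_1|>r\mu)$, Markov's inequality yields $(1-q)^n\ge1/2$. Hence $q\le1/n\le2(2C_p/r)^p$. $\square$

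### Proof of Corollary 4.2

We use Maurey's sampling argument ([11]). Draw indices $j_1,\dots,j_k$ independently from the distribution $w$, and put $\hat w=k^{-1}\sum_ie_{j_i}$. By symmetrization, (6) and Jensen's inequality,

$$\mathbb E\|\hat w-w\|\le\frac2k\,\mathbb E\Big\|\sum_{i=1}^k\varepsilon_ie_{j_i}\Big\|\le\frac{2C_p}k\Big(k\sum_jw_j\|e_j\|^p\Big)^{1/p}.$$

Some realization of $\hat w$ satisfies this bound. $\square$
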